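\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\fA}{\mathfrak A}
\newcommand{\LD}{\mathsf{LD}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\<{\langle}\def\>{\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{defi}{Definition}

\begin{document}

\title{A sharp convolution theorem for quantum state estimation\\ and an asymptotic Blackwell theorem for one-parameter models}
\author{Claude}
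\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Holevo bound fixes the least mean square error attainable with many copies of a quantum state, but says little about the rest of the limiting distribution. In classical statistics the rest is settled by the H\'ajek--Le Cam theorem. We prove a sharp quantum counterpart for finite dimensional $C^1$ models of locally constant rank and nonsingular Fisher information. For one parameter and a state that does not commute with its derivative, the limiting distributions of any sequence of measurements arise from a normal variable of variance $1/J^\beta$ through a \emph{signed} kernel of norm at most $1/\beta$. Here $J^\beta$ interpolates between the symmetric ($\beta=0$) and the right ($\beta=1$) logarithmic derivative Fisher information. The constant is attained when all measurement sequences are allowed, and we find the exact constant for any number of parameters. We deduce that Blackwell's theorem, which fails for single copies, holds asymptotically for one-parameter models and for multiparameter models with real matrices $J^\beta$: one model is at least as good as another in every local binary test if and only if it has at least as much $\beta$-information for every $\beta$, if and only if it can be locally converted into the other by quantum channels. For general multiparameter models, we show that the limiting distributions determine the matrices $J^\beta$ up to one overall complex conjugation, and that Blackwell's theorem holds once the comparison is required to survive pooling with additional samples.
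\end{abstract}

\section{Introduction.}

A central task of quantum estimation theory is to say how much can be learned about a parameter from $n$ copies of a state that depends on it. When the error is measured by the mean square error (MSE), the large $n$ answer is known. It is the symmetric logarithmic derivative (SLD) bound for one parameter \cite{helstrom} and the Holevo bound for several \cite{holevo,HM,KG,YFG,YCH}. Yang, Chiribella and Hayashi \cite{YCH} organized this theory around the \emph{limiting distribution} of the rescaled estimate. They found its least second moment, and its least tail probability for D-invariant models under a commutation condition. Their approach raises a larger question. What constrains the limiting distribution as a whole, and which quantity tells us that one source of states is better than another for \emph{every} statistical purpose?

Classically, the Fisher information $J$ answers both parts. By the theorems of H\'ajek and Le Cam \cite{hajek,lecam,vdV}, the limiting distributions of any procedure are obtained by applying a Markov kernel to a normal variable of covariance $J^{-1}$. For regular estimators this is the convolution theorem. It follows that a model with larger Fisher information is asymptotically better in every local decision problem. This agrees with Blackwell's theorem \cite{blackwell}, which says that an experiment is better than another in every decision problem exactly when it can be converted into it.

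Both statements break down for quantum states. Quantum local asymptotic normality (Q-LAN) represents limiting distributions by measurements on a \emph{quantum} Gaussian model \cite{KG,YCH,FY}. Fujiwara and Yamagata showed that even for one parameter these measurements cannot all be simulated from a normal variable with the SLD variance \cite[Example 2.1]{FY}. As for Blackwell's theorem, it holds for pairs of qubit states \cite{AU}, but Matsumoto found a model that is better than another in every classical decision problem and yet cannot be mapped to it, even by a positive trace preserving map \cite{matsumoto-example}. The general quantum versions therefore enlarge the class of tasks, by means of an entangled reference or of an auxiliary system carrying parameters of its own \cite{shmaya,buscemi}.

Recently, Yamaguchi and Tajima \cite{YT1} characterized conversion by channels between quantum Gaussian shift models. Their criterion compares the $\beta$-logarithmic derivative Fisher information matrices $J^\beta$ of Yamagata \cite{yamagata}, which interpolate between the SLD and the right logarithmic derivative (RLD) matrices. The same family describes the Holevo bound \cite{YT2}. These results leave open whether an obstruction to conversion is visible in the statistics of any measurement. For one parameter, the MSE sees only $\beta=0$.

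In this work we show that, for one parameter, every value of $\beta$ is visible. Our results concern finite dimensional $C^1$ models of locally constant rank and nonsingular Fisher information. The spectrum may be degenerate and the rank need not be full. The contribution has two parts.

The first part is a quantum H\'ajek--Le Cam theorem. For each covariance matrix $V$ strictly below the SLD bound, all limiting distributions are obtained from a normal variable of covariance $V$ by a signed kernel. The largest norm that this kernel can have, over all measurement sequences, is
\begin{equation*}
\kappa(V)=\prod_j\frac1{\beta_j},\qquad \beta_j\ \text{the roots of}\ \det(I-VJ^\beta)=0\ \text{in}\ (0,1)
\end{equation*}
(Theorems \ref{thm-one} and \ref{thm-conv}). For locally asymptotically covariant estimators this is a convolution theorem with a signed residual measure. The residual is positive for all such estimators exactly when $V$ is below the inverse RLD matrix (Theorem \ref{thm-positive}).

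The second part is an asymptotic Blackwell theorem. For one parameter, or more generally when the matrices $J^\beta$ of both models are real, superiority in all local binary tests already implies convertibility by channels (Theorems \ref{thm-blackwell} and \ref{thm-real}). No reference system and no quantum output is needed. For general multiparameter models, two models have the same limiting distributions exactly when their matrices $J^\beta$ agree up to one overall conjugation (Theorem \ref{thm-equiv}), and convertibility is equivalent to superiority that survives pooling with further samples (Theorem \ref{thm-pool}). The convolution theorems and the comparison of limiting distributions for a scalar parameter extend to models with nuisance parameters (Theorem \ref{thm-nuisance}). For real identifiable models on a compact box we also obtain the exact global exchange rate (Theorem \ref{thm-global}).

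The method is to remove more classical Gaussian noise from the limit model than it contains. The result is a Gaussian operator that is no longer positive. Its trace norm is determined by measurement statistics, and it can be evaluated exactly. The evaluation is the one used by Holevo and Werner \cite{HW} and by Vidal and Werner \cite{VW} for partially transposed Gaussian states. The appearance of the RLD at the threshold of positivity is close in spirit to Matsumoto's reverse estimation \cite{matsumoto-reverse}. We claim no novelty for Q-LAN or for the passage from information inequalities to channels. We prove the versions we need so that the argument can be checked in one place.

Section \ref{sec-one} states the one-parameter results. Sections \ref{sec-gauss} and \ref{sec-lan} develop the tools on Gaussian states and Q-LAN. Section \ref{sec-conv} proves the convolution theorems and Section \ref{sec-comp} the comparison theorems. Nuisance parameters and global models are treated in Sections \ref{sec-nuisance} and \ref{sec-global}. Examples are given in Section \ref{sec-app} and conclusions in Section \ref{sec-concl}.

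\emph{Remark on the notation.} $N[t,V]$ is the normal distribution with mean $t$ and covariance $V\ge0$. A bar denotes entrywise complex conjugation. Inequalities between Hermitian matrices refer to complex vectors. The norm of a signed measure is its total variation, equal to one for a probability measure. A ucp map is a unital completely positive map.

\section{Convolution and comparison: one-parameter case.}\label{sec-one}

\subsection{Limiting distributions}

We give the definitions for $k$ parameters and then specialize to $k=1$. Let $\cM=\{\rho_t\}_{t\in\Theta}$ be a family of states on $\C^d$, with $\Theta\subset\R^k$ open.

\begin{condition}[Regularity]
The model is \emph{regular at} $t_0$ if $t\mapsto\rho_t$ is $C^1$ and has constant rank near $t_0$, and the derivatives $\partial_1\rho,\dots,\partial_k\rho$ at $t_0$ are linearly independent.
\end{condition}

Write $\rho=\rho_{t_0}$ and $\rho_{n,t}=\rho_{t_0+t/\sqrt n}^{\otimes n}$, where $t\in\R^k$ is now the local parameter.

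\begin{defi}
A family $\wp=(\wp_t)_{t\in\R^k}$ of probability measures on some $\R^m$ is a \emph{limiting family} of $\cM$ if there are positive operator valued measures (POVMs) $M_n$ such that $\Tr[\rho_{n,t}M_n(\cdot)]$ converges weakly to $\wp_t$ for every $t$. The set of limiting families is $\LD(\cM)$. The family is \emph{covariant} if $m=k$ and $\wp_t(\mathsf B+t)=\wp_0(\mathsf B)$ for all $t$ and all Borel sets $\mathsf B$.
\end{defi}

Covariance is the local asymptotic covariance of \cite{YCH}, the outcome being $\sqrt n$ times the deviation of the estimate from $t_0$. Convergence on every Borel set is required there. By Proposition \ref{prop-rep} below, this gives the same set $\LD(\cM)$.

Let $\rho=\sum_l\lambda_l|l\>\<l|$. For $-1<\beta<1$, the $\beta$-information matrix \cite{yamagata} is
\begin{equation}\label{Jbeta}
J^\beta_{ij}=\sum_{\lambda_l+\lambda_m>0}\frac{2\,\<l|\partial_i\rho|m\>\<m|\partial_j\rho|l\>}{(1+\beta)\lambda_l+(1-\beta)\lambda_m}.
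\end{equation}
It is one of Petz's monotone metrics \cite{petz}. It is positive definite, rational in $\beta$ and additive under tensor products, and $J^{-\beta}=\overline{J^\beta}$. We set
\[
Z_\beta=(J^\beta)^{-1},\qquad Z_{\pm1}=\lim_{\beta\to\pm1}Z_\beta .
\]
The limits exist, as shown in Section \ref{sec-gauss}. Thus $Z_0$ is the SLD bound. For invertible $\rho$, the matrices $Z_{\pm1}$ are the inverse RLD matrix and its transpose.

When $k=1$, symmetrizing \eqref{Jbeta} gives
\begin{equation}\label{Jscalar}
J^\beta=\sum_{\lambda_l+\lambda_m>0}\frac{2(\lambda_l+\lambda_m)\,|\<l|\partial\rho|m\>|^2}{(\lambda_l+\lambda_m)^2-\beta^2(\lambda_l-\lambda_m)^2}.
\end{equation}
Hence $Z_\beta$ is constant if $[\rho,\partial\rho]=0$, and strictly decreasing on $[0,1]$ otherwise.

\subsection{The convolution theorem}

A \emph{signed kernel} is a bounded, norm continuous family $(\mu_s)_{s\in\R^k}$ of signed measures of total mass one.

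\begin{theo}[Convolution theorem for one parameter]\label{thm-one}
Let $\cM$ be a one-parameter model, regular at $t_0$, with $[\rho,\partial\rho]\ne0$, and let $0<\beta\le1$. For every $\wp\in\LD(\cM)$ there is a unique signed kernel such that
\begin{equation}\label{conv-one}
\wp_t=\int\mu_s\;N[t,Z_\beta](ds)\quad\text{for all }t,
\end{equation}
and it satisfies $\|\mu_s\|\le1/\beta$ for all $s$. There is a two-outcome limiting family with $\|\mu_0\|=1/\beta$. If $\wp$ is covariant, then $\wp_0=N[0,Z_\beta]*\mu_0$.
\end{theo}

For example, the pure states $\cos\frac t2|0\>+\sin\frac t2|1\>$ have $Z_\beta=1-\beta^2$ at $t_0=0$. The $\pm1$ valued observable $\sigma_z^{\otimes n}$ has mean $\cos^n(t/\sqrt n)$, which converges to
\[
e^{-t^2/2}=\int\frac1\beta\,e^{-s^2/2\beta^2}\,N[t,1-\beta^2](ds).
\]
The mean of $\mu_0$ is therefore $1/\beta$, and the bound is attained. For mixed states the extremal measurement is again a parity, but of a collective mode that in general depends on $\beta$.

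\subsection{The Blackwell theorem}

Let $\cM'=\{\rho'_t\}$ be a second model with the same parameter, possibly on another Hilbert space. Its quantities carry a prime. Consider the following statements.
\begin{description}
\item[(a)] $\LD(\cM)\supset\LD(\cM')$.
\item[(b)] For all finite collections of points $t_i$ and real numbers $c_i$,
\[
\lim_{n\to\infty}\Big\|\sum_ic_i\,\rho_{n,t_i}\Big\|_1\ \ge\ \lim_{n\to\infty}\Big\|\sum_ic_i\,\rho'_{n,t_i}\Big\|_1 .
\]
\item[(c)] $J^\beta\ge J'^\beta$ for all $\beta\in(-1,1)$.
\item[(d)] There are quantum channels $\Lambda_n$ such that $\|\Lambda_n(\rho_{n,t})-\rho'_{n,t}\|_1\to0$ uniformly for $t$ in bounded sets.
\end{description}
The limits in (b) exist by Proposition \ref{prop-rep}. Statement (b) involves only binary tests. If $t_i$ is drawn with probability $|c_i|$, the best probability of guessing the sign of $c_i$ is $\frac12(1+\|\sum_ic_i\rho_{n,t_i}\|_1)$ \cite{helstrom}.

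\begin{theo}[Asymptotic Blackwell theorem]\label{thm-blackwell}
For one-parameter models regular at $t_0$, statements (a), (b), (c) and (d) are equivalent.
\end{theo}

The function $\beta\mapsto J^\beta$ thus plays the role that one number plays in classical statistics. The limit $n\to\infty$ is essential. Joining the pairs of states in \cite{matsumoto-example} by line segments gives one-parameter models for which the single-copy analogue of (a) holds and that of (d) fails.

Theorems \ref{thm-one} and \ref{thm-blackwell} are special cases of Theorems \ref{thm-conv} and \ref{thm-real}.

\section{Gaussian states families}\label{sec-gauss}

\subsection{Gaussian models}

A \emph{Gaussian model} is a triple $\cG=(K,\Omega,T)$ of real matrices. Here $K>0$ is symmetric and $\Omega$ is antisymmetric, both are $r\times r$, they satisfy $K+i\Omega\ge0$, and $T$ is $r\times k$ of rank $k$. Let $W(x)=\exp(i\sum_ax_a\hat X_a)$, $x\in\R^r$, be Weyl operators with
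\[
W(x)W(y)=e^{-ix^T\Omega y}\,W(x+y).
\]
After a linear change of coordinates, the $\hat X_a$ are the quadratures of $q$ modes together with $c$ classical variables. They generate the von Neumann algebra $\fA=\mathcal B(L^2(\R^q))\otimes L^\infty(\R^c)$. A normal functional on $\fA$ is determined by its values on the Weyl operators, and its norm is the trace norm integrated over $\R^c$. The states of the model are given by
\begin{equation}\label{Gt}
G_t(W(x))=\exp\big(ix^TTt-\tfrac12x^TKx\big).
\end{equation}
The translations $\alpha_y(W(x))=e^{-ix^TTy}W(x)$ satisfy $G_t\circ\alpha_y=G_{t-y}$. We write $\LD(\cG)$ for the set of families $G_t(M(\cdot))$, where $M$ is a POVM on some $\R^m$ with values in $\fA$. A POVM on $\R^k$ is \emph{covariant} if $M(\mathsf B+y)=\alpha_y(M(\mathsf B))$. It then produces a covariant family.

The $\beta$-information of $\cG$ is $J^\beta=T^T(K+i\beta\Omega)^{-1}T$. Its inverse satisfies
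\begin{equation}\label{var}
u^\dag Z_\beta u=\min\big\{x^\dag(K+i\beta\Omega)x\ :\ x\in\C^r,\ T^Tx=u\big\},\qquad u\in\C^k .
\end{equation}
The right hand side is a minimum of affine functions of $\beta\in[-1,1]$. It is therefore concave and upper semicontinuous, and so continuous on $[-1,1]$. In particular $Z_{\pm1}$ exist and obey \eqref{var}.

A regular model $\cM$ determines a Gaussian model. Let $X_1,\dots,X_r$ be a basis of the real space of Hermitian matrices $X$ with $\Tr\rho X=0$ whose compression to $\ker\rho$ vanishes. Put
\begin{equation}\label{KOT}
(K+i\Omega)_{ab}=\Tr[\rho X_aX_b],\qquad T_{aj}=\Tr[X_a\,\partial_j\rho].
\end{equation}
Then $K>0$. For $X=\sum_ax_aX_a$ with complex coefficients,
\[
x^\dag(K+i\beta\Omega)x=\tfrac12\sum_{l,m}\big[(1+\beta)\lambda_l+(1-\beta)\lambda_m\big]\,|\<m|X|l\>|^2 .
\]
Each $\partial_j\rho$ is traceless, and its compression to $\ker\rho$ vanishes by positivity. Hence $T$ has rank $k$, and inverting the diagonal form above shows that the two definitions of $J^\beta$ agree (see also \cite{YT2}).

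\subsection{Deconvolved Gaussian states}

For a real symmetric matrix $V$ with $0\le V<Z_0$, define
\begin{equation}\label{kappa}
\kappa(V)=\prod_j\beta_j^{-1},
\end{equation}
where the $\beta_j$ are the roots of $\det(I-VJ^\beta)=0$ in $(0,1)$, counted with multiplicity. An empty product equals one.

\begin{lem}\label{lem-deconv}
Let $0\le V<Z_0$. There is a Hermitian normal functional $G^V$ on $\fA$, with $G^V(I)=1$, whose translates $G^V_s=G^V\circ\alpha_{-s}$ satisfy
\begin{equation}\label{deconv}
G_t=\int G^V_s\;N[t,V](ds),\qquad\|G^V_s\|=\kappa(V).
\end{equation}
There is a self-adjoint unitary $\Pi\in\fA$ with $G^V(\Pi)=\kappa(V)$. The functional $G^V$ is positive if and only if $V\le Z_1$.
\end{lem}

\begin{proof}
Put $K_V=K-TVT^T$. By \eqref{var}, $K_V>0$, and $K_V+i\Omega\ge0$ if and only if $V\le Z_1$. Choose coordinates in which $K_V=I$ and
\[
\Omega=\bigoplus_{j=1}^q\begin{pmatrix}0&b_j\\-b_j&0\end{pmatrix}\oplus0,\qquad b_j>0 .
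\]
The $j$-th pair of generators is $\sqrt{2b_j}\,(Q_j,P_j)$ with $[Q_j,P_j]=i$. For $-1<\gamma<1$, the operator $\tau_\gamma=(1-\gamma)\sum_m\gamma^m|m\>\<m|$ satisfies
\[
\Tr\big[\tau_\gamma\,e^{i(xQ+yP)}\big]=\exp\Big(-\frac{1+\gamma}{1-\gamma}\cdot\frac{x^2+y^2}4\Big).
\]
For $\gamma\ge0$ this is the characteristic function of a thermal state, and both sides are analytic in $\gamma$. Let $G^V$ be the product of the operators $\tau_{\gamma_j}$, with $\gamma_j=(1-b_j)/(1+b_j)$, and of the standard normal density on $\R^c$. Then $G^V(W(x))=\exp(-x^TK_Vx/2)$. The first identity in \eqref{deconv} follows by evaluation on Weyl operators.

We have $\|\tau_{\gamma_j}\|_1=(1-\gamma_j)/(1-|\gamma_j|)=\max(1,b_j)$. Hence $\|G^V\|=\prod_{b_j>1}b_j$. This value is attained on the product $\Pi$ of the parity operators of the modes with $b_j>1$. Moreover $G^V$ is positive exactly when all $b_j\le1$, that is, when $K_V+i\Omega\ge0$. Finally, for $0<\beta<1$,
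\[
\det K_V\,\prod_j(1-\beta^2b_j^2)=\det(K_V+i\beta\Omega)=\det(K+i\beta\Omega)\,\det(I-VJ^\beta),
\]
and $K+i\beta\Omega>0$. So the roots $\beta_j$ are the numbers $1/b_j$ with $b_j>1$.
\end{proof}

We will repeatedly use that \emph{convolution with $N[0,V]$ is injective on bounded continuous functions}. Indeed, every function $\varphi$ with smooth compactly supported Fourier transform is the convolution of $N[0,V]$ with another such function. So $f*N[0,V]=0$ implies $f*\varphi=0$ for a dense set of $\varphi$ in $L^1$.

The next lemma is the core of the comparison theorems.

\begin{lem}\label{lem-scalar}
Let $\cG$ and $\cG'$ be Gaussian models with $k=1$. Suppose that
\begin{equation}\label{contract}
\Big\|\sum_ic_iG'_{t_i}\Big\|\le\Big\|\sum_ic_iG_{t_i}\Big\|
\end{equation}
for all finite real linear combinations. Then $Z_\beta\le Z'_\beta$ for all $\beta\in[-1,1]$.
\end{lem}

\begin{proof}
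Let $A'\in\fA'$ be a self-adjoint contraction. By \eqref{contract}, the map $\sum_ic_iG_{t_i}\mapsto\sum_ic_iG'_{t_i}(A')$ is well defined and has norm at most one. By the Hahn--Banach theorem there is a self-adjoint contraction $A\in\fA$ with
\begin{equation}\label{lift}
G_t(A)=G'_t(A')\quad\text{for all }t .
\end{equation}

\noindent\textbf{Step 1:} We show that $Z_0\le Z'_0$. Take a real $x$ with $T'^Tx=1$ and $x^TK'x=Z'_0$. For $u\in\R$, let $A'=\frac12[W'(ux)+W'(-ux)]$. Then $G_t(A)=\cos(ut)\,e^{-u^2Z'_0/2}$. For $0\le V<Z_0$, Lemma \ref{lem-deconv} and injectivity give
\[
G^V_s(A)=\cos(us)\,e^{u^2(V-Z'_0)/2}.
\]
This is at most $\kappa(V)$ for every $u$, so $V\le Z'_0$. Now let $V$ increase to $Z_0$.

\noindent\textbf{Step 2:} Both $Z_\beta$ and $Z'_\beta$ are continuous, even and concave, and hence nonincreasing on $[0,1]$. If the claim fails, there are $\beta\in(0,1)$ and $V$ such that
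\[
Z'_\beta<V<Z_\beta\le Z_0\le Z'_0 .
\]
Both functions are rational, so each is constant or strictly decreasing on $[0,1]$. Each therefore takes the value $V$ at most once in $(0,1)$, and with nonzero slope by concavity. The primed function does so before $\beta$, and the unprimed one does so after $\beta$ or not at all. Thus $\kappa(V)<1/\beta<\kappa'(V)$.

Now take $A'=\Pi'$ from Lemma \ref{lem-deconv}. By \eqref{deconv}, \eqref{lift} and injectivity, $G^V_s(A)=G'^V_s(\Pi')$ for all $s$. At $s=0$ this gives $\kappa'(V)\le\kappa(V)$, a contradiction.
\end{proof}

\subsection{Channels and measurements on Gaussian states families}

The next lemma is the sufficiency part of the criterion of Yamaguchi and Tajima \cite{YT1}. A proof is included in Appendix \ref{app-channel}.

\begin{lem}[\cite{YT1}]\label{lem-channel}
If $Z_\beta\le Z'_\beta$ for all $\beta\in(-1,1)$, there is a normal ucp map $\Phi:\fA'\to\fA$ with $G_t\circ\Phi=G'_t$ and $\alpha_t\circ\Phi=\Phi\circ\alpha'_t$ for all $t$. In particular, $\LD(\cG)\supset\LD(\cG')$.
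\end{lem}

A classical target gives the form of the Holevo bound found in \cite{yamagata,YT2}.

\begin{lem}\label{lem-normal}
Let $\Sigma>0$ be real. The family $N[t,\Sigma]$ belongs to $\LD(\cG)$ if and only if $\Sigma\ge Z_\beta$ for all $\beta\in(-1,1)$. In that case it is produced by a covariant POVM.
\end{lem}

\begin{proof}
For sufficiency, apply Lemma \ref{lem-channel} with $\cG'=(\Sigma,0,I)$. For necessity, fix $h\in\C^k$ and put $L=\sum_ay_a\hat X_a$ with $y=(K+i\beta\Omega)^{-1}Th$. Evaluation on Weyl operators shows that, for all $A\in\fA$,
\[
\sum_jh_j\,\partial_jG_t(A)\big|_{t=0}=\tfrac{1+\beta}2\,G_0(AL)+\tfrac{1-\beta}2\,G_0(LA).
\]
Also $\frac{1+\beta}2G_0(L^\dag L)+\frac{1-\beta}2G_0(LL^\dag)=h^\dag J^\beta h$. Let $M$ produce $N[t,\Sigma]$ and let $A=\int f\,dM$ with $f$ bounded. Both $A^\dag A$ and $AA^\dag$ are at most $\int|f|^2dM$. By the Cauchy--Schwarz inequality, the squared modulus of the left hand side is at most $h^\dag J^\beta h\int|f|^2dN[0,\Sigma]$. Taking truncations of $f(z)=h^\dag\Sigma^{-1}z$ gives $h^\dag\Sigma^{-1}h\le h^\dag J^\beta h$.
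\end{proof}

\section{Local asymptotic normality}\label{sec-lan}

We now transfer statements between $\cM$ and its Gaussian model \eqref{KOT}. Versions of these facts are in \cite{GJ,KG,YCH,FY,LN}. In particular, the commutant argument used below follows an idea of \cite{FY}. For use in Section \ref{sec-global} we let the base point move. In this section $s_n\to t_0$ is any sequence and $\rho_{n,t}=\rho_{s_n+t/\sqrt n}^{\otimes n}$.

\subsection{The Gaussian model on Fock space}\label{sec-fock}

Let $\ell$ be the rank of $\rho$ and let $\iota:\C^\ell\to\C^d$ be an isometry onto its support. Near $t_0$, the $d\times\ell$ matrices $\xi_t=\rho_t\iota(\iota^\dag\rho_t\iota)^{-1/2}$ are $C^1$ and satisfy $\xi_t\xi_t^\dag=\rho_t$. They are purifications in the Hilbert--Schmidt space $\mathcal P$ of $d\times\ell$ matrices, on which the observables of the system act from the left.

Put $\xi=\xi_{t_0}$. Let $\cK$ be the orthogonal complement of $\xi$ in $\mathcal P$, and let $\cF$ be the bosonic Fock space over $\cK$. We write $e(v)$ for exponential vectors and $|v\>$ for their normalizations. The displacement operators act as
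\[
D(w)e(v)=e^{-\<w,v\>-\|w\|^2/2}\,e(v+w).
\]
For a real subspace $\cS\subset\cK$, let $\fA(\cS)$ be the von Neumann algebra generated by $D(w)$, $w\in\cS$. Let $\cS^\perp$ be the complement of $\cS$ for the symplectic form $\Im\<\cdot,\cdot\>$. A symplectic basis adapted to $\cS$ and the Stone--von Neumann theorem give
\begin{equation}\label{factor}
\cF=L^2(\R^q)\otimes L^2(\R^c)\otimes L^2(\R^{\tilde q}),\qquad\fA(\cS)=\mathcal B\otimes L^\infty\otimes I,\qquad\fA(\cS^\perp)=I\otimes L^\infty\otimes\mathcal B .
\end{equation}
In particular, each of these two algebras is the commutant of the other.

Take $\cS=\{iX\xi:X=\sum_ax_aX_a,\ x\in\R^r\}$, which has real dimension $r=2d\ell-\ell^2-1$. The vectors $i\xi Y$, with $Y$ Hermitian and $\<\xi,\xi Y\>=0$, are symplectically orthogonal to $\cS$ and form a space of dimension $\ell^2-1$. The dimensions add up to that of $\cK$, so this space is $\cS^\perp$.

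Let $v_t$ be the projection of $\sum_jt_j\partial_j\xi$ onto $\cK$, and put $W(x)=D(iX\xi)$. These operators obey the Weyl relations of \eqref{KOT}. Since $2\Re\<v_t,X\xi\>=x^TTt$, the coherent state $|v_t\>$ has characteristic function \eqref{Gt}. We may thus identify $\fA$ with $\fA(\cS)$, and $G_t$ with the restriction of $|v_t\>\<v_t|$.

\begin{lem}[Q-LAN]\label{lem-lan}
There are partial isometries $U_n:\cF\to\mathcal P^{\otimes n}$, whose initial space consists of the vectors with at most $n$ particles, with the following properties.
\begin{description}
\item[(i)] Let $A_n$ be uniformly bounded operators on $(\C^d)^{\otimes n}$, and put $\tilde A_n=U_n^\dag A_nU_n$. Then $\Tr[\rho_{n,t}A_n]-\<v_t|\tilde A_n|v_t\>\to0$ for every $t$, and every weak limit point of $(\tilde A_n)$ lies in $\fA$.
\item[(ii)] For every ucp map $\Phi$ from a matrix algebra to $\fA$, there are ucp maps $\Phi_n$ from that algebra to the operators on $(\C^d)^{\otimes n}$ with $\Tr[\rho_{n,t}\Phi_n(\cdot)]\to G_t\circ\Phi$ for every $t$.
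\end{description}
\end{lem}

The proof is in Appendix \ref{app-lan}. We add two remarks.

First, unit vectors satisfy $\|(|a\>\<a|)^{\otimes n}-(|b\>\<b|)^{\otimes n}\|_1\le2\sqrt n\,\|a-b\|$. Hence, on bounded sets and for large $n$,
\begin{equation}\label{lip}
\|\rho_{n,t}-\rho_{n,s}\|_1\le C|t-s|,\qquad\|G_t-G_s\|\le C|t-s| .
\end{equation}
Suppose that an approximation in norm can be made with asymptotic error $\epsilon$ on any finite set of values of $t$, for any $\epsilon>0$. By \eqref{lip}, a diagonal sequence then has vanishing error uniformly on bounded sets. We call this \emph{diagonalizing}.

Second, the arguments of this section apply equally to $m_n$ copies with $m_n/n\to R>0$. The local parameter is rescaled by $\sqrt{m_n/n}$, so $T$ becomes $\sqrt R\,T$ and $J^\beta$ becomes $RJ^\beta$.

\subsection{Measurements and channels}

\begin{prop}\label{prop-rep}
If $\cM$ is regular at $t_0$ and $\cG$ is its Gaussian model, then $\LD(\cM)=\LD(\cG)$. Every limiting family can be reached in total variation. For finite real combinations,
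\begin{equation}\label{normlimit}
\lim_{n\to\infty}\Big\|\sum_ic_i\rho_{n,t_i}\Big\|_1=\Big\|\sum_ic_iG_{t_i}\Big\|=\max_{\wp\in\LD(\cG)}\Big\|\sum_ic_i\wp_{t_i}\Big\| .
\end{equation}
\end{prop}

\begin{proof}
Let $M_n$ have limiting family $\wp$. Along a subsequence, $U_n^\dag(\int f\,dM_n)U_n$ converges weakly for every $f\in C_0(\R^m)$. By Lemma \ref{lem-lan}(i), the limit is a positive contractive map into $\fA$. It is given by an operator valued measure $M$ with $M(\R^m)\le I$ and $G_t(M(\cdot))=\wp_t$. The defect $I-M(\R^m)$ has expectation zero in every $G_t$ and can be assigned to any outcome. Thus $\wp\in\LD(\cG)$.

Conversely, let $\wp_t=G_t(M(\cdot))$. By norm continuity, all $\wp_t$ have densities with respect to $\nu=\sum_j2^{-j}\wp_{t_j}$, where the $t_j$ are dense in $\R^k$. Fix $\epsilon$ and finitely many $t$. There is a finite Borel partition such that each of these densities is within $\epsilon$, in $L^1(\nu)$, of its average over the cells. So $\wp_t$ is reproduced within $\epsilon$ by measuring the cell and then sampling from $\nu$ conditioned on it. Lemma \ref{lem-lan}(ii) transfers this finite POVM to $n$ copies. Now diagonalize.

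The second equality in \eqref{normlimit} follows by measuring the support of the positive part of $\sum_ic_iG_{t_i}$. Transferring this test to $n$ copies bounds the lower limit from below. Lemma \ref{lem-lan}(i), applied to the signs of $\sum_ic_i\rho_{n,t_i}$, bounds the upper limit from above.
\end{proof}

\begin{prop}\label{prop-channel}
For models regular at $t_0$ with any number of parameters, (c) implies (d).
\end{prop}

\begin{proof}
Fix $\epsilon$ and finitely many $t$. Starting from $G_t$, apply three channels. The first is that of Lemma \ref{lem-channel}, which produces $G'_t$. The second produces a state on $\cF'$, using \eqref{factor}. It keeps the first factor, prepares a narrow wave packet at the value of the classical variables in the second, and prepares a fixed state in the third. On $\fA'$ its only effect is to convolve the classical variables with a narrow density. The third channel projects onto the space with at most $N$ particles, and prepares the vacuum if the projection fails.

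For a narrow packet and large $N$, we obtain density matrices $\sigma_t$ on a finite dimensional space such that $\sigma_t-|v'_t\>\<v'_t|$ has norm at most $\epsilon$ as a functional on $\fA'$. By Lemma \ref{lem-lan}(ii), there are channels $\mathcal T_n$ with $\mathcal T_n(\rho_{n,t})\to\sigma_t$.

For $n\ge N$, let $\mathcal R_n$ apply $U'_n$ and trace out the purifying systems. For any contractions $A_n$, Lemma \ref{lem-lan}(i) gives
\[
\Tr\big[(\mathcal R_n(\sigma_t)-\rho'_{n,t})A_n\big]=\Tr\big[(\sigma_t-|v'_t\>\<v'_t|)\tilde A_n\big]+o(1),
\]
and every weak limit point of $\tilde A_n$ is a contraction in $\fA'$. Therefore $\limsup_n\|\mathcal R_n\mathcal T_n(\rho_{n,t})-\rho'_{n,t}\|_1\le\epsilon$. Now diagonalize.
\end{proof}

\section{Convolution theorem for multiparameter estimation}\label{sec-conv}

\subsection{Arbitrary measurement sequences}

\begin{theo}[Convolution theorem]\label{thm-conv}
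Let $\cM$ be regular at $t_0$ and let $V$ be real symmetric with $0\le V<Z_0$. For every $\wp\in\LD(\cM)$ there is a unique signed kernel with
\begin{equation}\label{conv}
\wp_t=\int\mu_s\;N[t,V](ds)\quad\text{for all }t .
\end{equation}
It satisfies $\|\mu_s\|\le\kappa(V)$ for all $s$, with $\kappa$ as in \eqref{kappa}. There is a two-outcome limiting family with $\|\mu_0\|=\kappa(V)$. If $\wp$ is covariant, then $\wp_0=N[0,V]*\mu_0$.
\end{theo}

\begin{proof}
\emph{Impossibility part.} By Proposition \ref{prop-rep}, $\wp_t=G_t(M(\cdot))$ for some POVM $M$. Put
\begin{equation}\label{mu}
\mu_s=G^V_s(M(\cdot)).
\end{equation}
Measuring does not increase the norm, and $s\mapsto G^V_s$ is norm continuous. So Lemma \ref{lem-deconv} shows that this is a signed kernel satisfying \eqref{conv} and the bound. Uniqueness follows from injectivity of the convolution, applied to $s\mapsto\mu_s(\mathsf B)$.

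If $\wp$ is covariant, then $s\mapsto\mu_{s+y}(\cdot+y)$ also satisfies \eqref{conv}. By uniqueness $\mu_s=\mu_0(\cdot-s)$, and \eqref{conv} becomes a convolution.

\emph{Achievability part.} Let $M$ be the spectral measure of $\Pi$ in Lemma \ref{lem-deconv}. Its statistics form a limiting family by Proposition \ref{prop-rep}, and $\|\mu_0\|\ge G^V(\Pi)=\kappa(V)$.
\end{proof}

Theorem \ref{thm-one} is the case $V=Z_\beta$. By \eqref{Jscalar}, the only root is then $\beta$ itself and it is simple. There is no root when $\beta=1$.

\subsection{Covariant estimators}

The extremal family above is not covariant, and we do not claim that $\kappa(V)$ is optimal within the covariant class. The threshold for positivity, however, is exact there too. This identifies the range in which H\'ajek's theorem holds in its classical form.

\begin{theo}[Normal factors of limiting distributions]\label{thm-positive}
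Let $\cM$ be regular at $t_0$ and let $V\ge0$ be real symmetric. The following are equivalent.
\begin{description}
\item[(1)] For every covariant $\wp\in\LD(\cM)$ there is a probability measure $\nu$ with $\wp_0=N[0,V]*\nu$.
\item[(2)] $V\le Z_1$.
\end{description}
\end{theo}

The RLD thus appears twice. Real matrices above $Z_1$ express the RLD Cram\'er--Rao bound. Real matrices below $Z_1$ describe the normal noise that no covariant estimator can avoid.

\begin{proof}
Assume (2). Conjugation gives $V\le Z_{-1}$, and concavity then gives $V\le Z_0$. For $0<a<1$ we have $aV<Z_0$ and $aV\le Z_1$, so $G^{aV}$ is positive. By \eqref{mu}, $\hat\wp_0(u)e^{a\,u^TVu/2}$ is a characteristic function. Letting $a\to1$ gives (1) by L\'evy's continuity theorem.

Assume that (2) fails. We distinguish two cases.

\noindent\textbf{Case 1:} There are a real unit vector $u$ and a number $a$ with $u^TZ_0u<a<u^TVu$. The function $u^TZ_\beta u$ is even and concave, so it is at most $u^TZ_0u$. The matrices $Z_\beta$ are bounded. Hence $\Sigma=a\,uu^T+\lambda(I-uu^T)$ dominates every $Z_\beta$ when $\lambda$ is large. By Lemma \ref{lem-normal} and Proposition \ref{prop-rep}, $N[t,\Sigma]$ is a limiting family. Its variance along $u$ is too small for (1).

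\noindent\textbf{Case 2:} $V\le Z_0$. A factor $N[0,V]$ yields a factor $N[0,aV]$ for $0<a<1$. So we may shrink $V$ slightly and assume that $V<Z_0$ while (2) still fails.

Use the coordinates in the proof of Lemma \ref{lem-deconv}, where now some $\gamma_j<0$. Let $E\in\fA$ be the product of $|1\>\<1|$ on that mode, the vacuum projectors on the other modes, and $e^{-|z|^2}$ on the classical variables. Then $E\ge0$ and $G^V(E)<0$. Put $E_y=\alpha_y(E)$. Since $T$ is injective, the overlaps of displaced number states and of displaced Gaussian functions give
\[
\big\|E_y^{1/2}E_{y'}^{1/2}\big\|\le Ce^{-\delta|y-y'|^2}
\]
for some $\delta>0$. By the Schur test, $\int E_y\,dy$ is a bounded operator. Rescale $E$ so that this integral is at most $I$, and put $B=(I-\int E_y\,dy)^{1/2}$. The operator $B$ is translation invariant.

Let $M_0$ be a covariant POVM, which exists by Lemma \ref{lem-normal}. For any $y_0\in\R^k$,
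\[
M(\mathsf B)=\int_{\mathsf B}E_y\,dy+B\,M_0(\mathsf B-y_0)\,B
\]
is a covariant POVM. Its residual measure \eqref{mu} at $s=0$ is the sum of $G^V(E_y)\,dy$ and a fixed finite signed measure translated by $y_0$. The first term is negative on a small ball around the origin. The mass of the second on that ball tends to zero as $|y_0|\to\infty$. So $\mu_0$ is not positive for large $y_0$. Taking Fourier transforms shows that $\nu$ in (1) would have to equal $\mu_0$. Hence (1) fails.
\end{proof}

\section{Comparison of multiparameter models}\label{sec-comp}

\subsection{Models with real information matrices}

Call a model \emph{real} at $t_0$ if all its matrices $J^\beta$ are real. Every one-parameter model is real. So is every model whose density matrices have real entries in a fixed basis, such as the Gibbs states of real Hamiltonians.

\begin{theo}\label{thm-real}
For models regular at $t_0$ with any number of parameters,
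\[
\text{(c)}\ \Rightarrow\ \text{(d)}\ \Rightarrow\ \text{(a)}\ \Rightarrow\ \text{(b)}\ \Rightarrow\ \big[\Re J^\beta\ge\Re J'^\beta\ \text{for all }\beta\in(-1,1)\big].
\]
If both models are real at $t_0$, then (a), (b), (c) and (d) are equivalent.
\end{theo}

\begin{proof}
The first implication is Proposition \ref{prop-channel}. For the second, apply $\Lambda_n$ before measuring. The third follows from Proposition \ref{prop-rep}. For the last, fix a nonzero $h\in\R^k$. The one-parameter Gaussian model $(K,\Omega,Th)$ has $\beta$-information $h^TJ^\beta h=h^T(\Re J^\beta)h$. By (b) and \eqref{normlimit}, this model and its primed counterpart satisfy \eqref{contract}. Apply Lemma \ref{lem-scalar}.
\end{proof}

\subsection{Equivalence of generic models}

For models that are not real, (a) cannot imply (c). The conjugate model $\overline{\cM}=\{\bar\rho_t\}$ has the same limiting families as $\cM$, as one sees by conjugating the POVMs. Its information matrices, however, are $J^{-\beta}$. The next theorem shows that this is the only feature of the family $J^\beta$ that limiting distributions fail to determine.

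\begin{theo}[Complete invariant]\label{thm-equiv}
Let $\cM$ and $\cM'$ be regular at $t_0$, with any number of parameters. Then $\LD(\cM)=\LD(\cM')$ if and only if either $J'^\beta=J^\beta$ for all $\beta\in(-1,1)$, or $J'^\beta=\overline{J^\beta}$ for all $\beta\in(-1,1)$.
\end{theo}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-real}, applied in both directions to $\cM'$ and either $\cM$ or $\overline{\cM}$.

For necessity, let $\Xi\ge0$ be real symmetric and let $h\in\R^k$ be nonzero. The states $\int G_y\,N[sh,\Xi](dy)$, $s\in\R$, form the one-parameter Gaussian model $(K+T\Xi T^T,\Omega,Th)$. By \eqref{var}, its $\beta$-information is $h^T(Z_\beta+\Xi)^{-1}h$. By Proposition \ref{prop-rep}, \eqref{contract} holds with equality for $\cG$ and $\cG'$. Approximating the integrals by finite sums, it also holds with equality for these one-parameter models. Lemma \ref{lem-scalar}, used in both directions, gives
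\[
\Re\big[(Z_\beta+\Xi)^{-1}\big]=\Re\big[(Z'_\beta+\Xi)^{-1}\big].
\]
Fix $\beta$ and write $Z_\beta=A+iB$ and $Z'_\beta=A'+iB'$ with real matrices. The left hand side is the inverse of $A+\Xi+B(A+\Xi)^{-1}B$. Therefore
\[
A+B(A+\Xi)^{-1}B=A'+B'(A'+\Xi)^{-1}B'\quad\text{for all }\Xi\ge0 .
\]
Letting $\Xi\to\infty$ gives $A=A'$. Then $BYB=B'YB'$ for an open set of symmetric matrices $Y$, and hence for all of them. The choice $Y=yy^T$ gives $By=\pm B'y$ for every $y\in\R^k$. Since $\R^k$ is not a union of two proper subspaces, $B=\pm B'$. One of the two signs occurs for infinitely many $\beta$. By rationality it then occurs for all $\beta$.
\end{proof}

\subsection{Pooled samples}

Data from different sources are often combined, and classical comparison of experiments is unaffected by this. For a third model $\cC=\{\omega_t\}$ with the same parameter, write $\cM\otimes\cC=\{\rho_t\otimes\omega_t\}$. The added systems are uncorrelated with the original ones and carry no new parameters.

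\begin{theo}[Blackwell theorem for pooled samples]\label{thm-pool}
For models regular at $t_0$ with any number $k$ of parameters, (c) and (d) are each equivalent to
\begin{description}
\item[(e)] $\LD(\cM\otimes\cC)\supset\LD(\cM'\otimes\cC)$ for every model $\cC$ regular at $t_0$.
\end{description}
If $k\ge2$ and (c) fails, then (e) is violated by a pure state model $\cC$ of dimension $k+1$ and a normal limiting family $N[t,\Sigma]$.
\end{theo}

\begin{proof}
We know that (c) implies (d), and (d) implies (e) by applying $\Lambda_n$ to the first systems. For $k=1$, (e) implies (c) by Theorem \ref{thm-real} and additivity.

Let $k\ge2$ and suppose that (c) fails. There are $\beta_0\in(-1,1)$, $w\in\C^k$ and $a>0$ with
\[
w^\dag J^{\beta_0}w<a<w^\dag J'^{\beta_0}w .
\]
After a small perturbation, $\beta_0\ne0$ and $w,\bar w$ are linearly independent. Choose $u$ in their span with $u^\dag w=1$ and $u^\dag\bar w=0$. Put $E=uu^\dag$, and let $P$ be the real orthogonal projector onto the complement of the span.

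For $H>0$ and $F=(H/2)^{1/2}$, consider the pure states $\omega_{t_0+y}$ given by the normalized vectors $1\oplus Fy\in\C\oplus\C^k$. By \eqref{Jbeta}, their information is $H/(1+\beta)+\bar H/(1-\beta)$. For $\lambda>0$, choose
\[
H=\lambda\big[\tfrac12(1+\beta_0)^2E+\tfrac12(1-\beta_0)^2\bar E+P\big].
\]
This gives
\[
J^\beta_{\cC}=\lambda\Big[g(\beta)E+g(-\beta)\bar E+\frac{2P}{1-\beta^2}\Big],\qquad g(\beta)=1+\frac{(\beta-\beta_0)^2}{1-\beta^2}.
\]
Define the real positive definite matrix $\Sigma$ by $\Sigma^{-1}=(\lambda+a)(E+\bar E)+\lambda P$. Then
\[
w^\dag\big(J^{\beta_0}+J^{\beta_0}_{\cC}-\Sigma^{-1}\big)w=w^\dag J^{\beta_0}w-a<0 .
\]
By Lemma \ref{lem-normal} and Proposition \ref{prop-rep}, $N[t,\Sigma]\notin\LD(\cM\otimes\cC)$.

On the other hand, with $\Delta_\beta=(\beta-\beta_0)^2E+(\beta+\beta_0)^2\bar E+P$,
\[
J'^\beta+J^\beta_{\cC}-\Sigma^{-1}\ \ge\ J'^\beta+\lambda\Delta_\beta-a(E+\bar E).
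\]
We claim that for large $\lambda$ the right hand side is positive semidefinite for all $\beta$. Otherwise there are $\lambda_j\to\infty$, $\beta_j\to\beta\in[-1,1]$ and unit vectors $y_j\to y$ on which it is negative. Then $y^\dag\Delta_\beta y=0$. So either $\beta=\beta_0$ and $y$ is proportional to $w$, or $\beta=-\beta_0$ and $y$ is proportional to $\bar w$. In both cases, dropping the term $\lambda_j\Delta_{\beta_j}$ and passing to the limit gives $w^\dag J'^{\beta_0}w\le a$, a contradiction. Hence $N[t,\Sigma]\in\LD(\cM'\otimes\cC)$ for large $\lambda$.
\end{proof}

\section{Nuisance parameters}\label{sec-nuisance}

Let $\cM=\{\rho_{t,p}\}$ be regular at $(t_0,p_0)$, where $t\in\R^k$ is of interest and $p$ is a vector of nuisance parameters. As in \cite{YCH}, we require the limiting distribution not to depend on the local nuisance parameter. Let $\LD_{\rm N}(\cM)$ be the set of limiting families with $\wp_{t,p}=\wp_t$. Let $Z^{\rm N}_\beta$ be the upper left $k\times k$ block of $Z_\beta$.

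\begin{theo}\label{thm-nuisance}
For regular models with nuisance parameters, Theorems \ref{thm-conv} and \ref{thm-positive} hold for $\LD_{\rm N}(\cM)$, with $Z^{\rm N}_\beta$ and its inverse in place of $Z_\beta$ and $J^\beta$. If $\cM$ and $\cM'$ have a common scalar parameter of interest, and possibly different nuisance parameters, then
\[
\LD_{\rm N}(\cM)\supset\LD_{\rm N}(\cM')\quad\Longleftrightarrow\quad Z^{\rm N}_\beta\le Z'^{\rm N}_\beta\ \text{ for all }\beta\in[0,1).
\]
\end{theo}

\begin{proof}
Split $T=(T_t,T_p)$. Restricting the variable $x$ to $\ker T_p^T$ defines a Gaussian model $\cG_{\rm N}$ with parameter $t$ and algebra $\fA_{\rm N}\subset\fA$. By \eqref{var}, its inverse information is $Z^{\rm N}_\beta$. We show that $\LD_{\rm N}(\cM)=\LD(\cG_{\rm N})$.

The restriction of $G_{t,p}$ to $\fA_{\rm N}$ does not depend on $p$. Together with Proposition \ref{prop-rep}, this gives one inclusion. Conversely, let $M$ be a POVM in $\fA$ whose statistics do not depend on $p$. Average the maps $f\mapsto\alpha_{(0,p)}(\int f\,dM)$, $f\in C_0(\R^m)$, over $p$ in growing cubes, and take a pointwise weak limit. Completing the limit to a POVM as in Proposition \ref{prop-rep}, we obtain the same statistics from a POVM whose values are fixed by every $\alpha_{(0,p)}$.

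In the notation of Section \ref{sec-fock}, these values commute with $D(w)$ for $w\in\cS^\perp$ and for $w=v_{(0,p)}$. By the commutant property in \eqref{factor}, they lie in the algebra generated by the $D(iX\xi)$ with $iX\xi$ symplectically orthogonal to all $v_{(0,p)}$. This condition reads $T_p^Tx=0$, so the algebra is $\fA_{\rm N}$.

The proofs of Theorems \ref{thm-conv} and \ref{thm-positive} now apply to $\cG_{\rm N}$. For the last claim, the forward implication follows from the second equality in \eqref{normlimit} and Lemma \ref{lem-scalar}. The reverse implication is Lemma \ref{lem-channel}.
\end{proof}

\section{Extension to global models}\label{sec-global}

So far the parameter was known to lie near $t_0$. We now drop this assumption and ask how many copies of $\cM'$ one copy of $\cM$ is worth. Let $\mathsf C\subset\Theta$ be a compact box with nonempty interior, and put
\[
R_*=\sup\big\{R\ge0\ :\ J^\beta_t\ge R\,J'^\beta_t\ \text{ for all }t\in\mathsf C,\ \beta\in(-1,1)\big\}.
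\]
For one parameter, $R_*=\inf_{t,\beta}J^\beta_t/J'^\beta_t$.

\begin{theo}[Exchange rate]\label{thm-global}
Suppose that $\cM$ and $\cM'$ are regular and real at every point of $\mathsf C$, and that $t\mapsto\rho_t$ is injective on $\mathsf C$.
\begin{description}
\item[(i)] If $0<R<R_*$, there are channels $\Lambda_n$ with
\[
\sup_{t\in\mathsf C}\big\|\Lambda_n(\rho_t^{\otimes n})-\rho_t'^{\,\otimes\lfloor Rn\rfloor}\big\|_1\to0 .
\]
\item[(ii)] If $R>R_*$, there are an interior point $t_0$ of $\mathsf C$ and finitely many $t_i$ and real $c_i$ with
\[
\lim_{n\to\infty}\Big\|\sum_ic_i\,\rho^{\otimes n}_{t_0+t_i/\sqrt n}\Big\|_1<\lim_{n\to\infty}\Big\|\sum_ic_i\,\rho'^{\,\otimes\lfloor Rn\rfloor}_{t_0+t_i/\sqrt n}\Big\|_1 .
\]
\end{description}
\end{theo}

Below $R_*$ the first source can replace the second in any experiment. Above $R_*$ it loses a single yes/no test by a margin that does not vanish with $n$.

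\begin{proof}
\emph{Impossibility part.} For fixed $\beta\in(-1,1)$, the matrices $J^\beta_t$ and $J'^\beta_t$ are continuous in $t$, because the ranks are locally constant. So $J^\beta_{t_0}\ge RJ'^\beta_{t_0}$ fails for some interior $t_0$ and some $\beta$. As the matrices are real, it fails on a real vector $h$. By Lemma \ref{lem-scalar}, the models $(K,\Omega,Th)$ and $(K',\Omega',\sqrt R\,T'h)$ violate \eqref{contract}. Now use \eqref{normlimit}.

\emph{Achievability part.} We use the two-step method, as in \cite{YCH}. Choose $\epsilon>0$ with $R<(1-\epsilon)R_*$.

\noindent\textbf{Step 1:} Measure $\lceil\epsilon n\rceil$ copies with a fixed finite informationally complete POVM. Let $\hat s\in\mathsf C$ be a point whose outcome distribution is closest to the observed frequencies. An injective $C^1$ immersion of a compact box is bi-Lipschitz. By Chebyshev's inequality, $|\hat s-t|>L/\sqrt n$ has probability at most $C/(\epsilon L^2)$, uniformly in $t\in\mathsf C$.

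\noindent\textbf{Step 2:} Put $m_n=n-\lceil\epsilon n\rceil$ and
\[
\delta_n(s)=\min_\Lambda\ \sup_{|h|\le L}\big\|\Lambda(\rho_{s+h/\sqrt n}^{\otimes m_n})-\rho'^{\,\otimes\lfloor Rn\rfloor}_{s+h/\sqrt n}\big\|_1 ,
\]
where $\Lambda$ runs over channels. We have $(1-\epsilon)J^\beta_t\ge RJ'^\beta_t$ on $\mathsf C$. So Proposition \ref{prop-channel}, with moving base points and these numbers of copies, gives $\delta_n(s_n)\to0$ for every convergent sequence $s_n$ in $\mathsf C$. By compactness, $\sup_{s\in\mathsf C}\delta_n(s)\to0$.

Apply an optimal channel for $\hat s$ to the remaining $m_n$ copies. The total error is at most $2C/(\epsilon L^2)+o(1)$, uniformly on $\mathsf C$. Finally, let $L$ grow sufficiently slowly with $n$.
\end{proof}

\section{Applications.}\label{sec-app}

\subsection{Two qubit sources}

Consider a qubit whose Bloch vector has length $0<r<1$ at $t_0$, radial velocity $v_\parallel$ and tangential speed $v_\perp$. Equation \eqref{Jscalar} gives
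\[
J^\beta=\frac{v_\parallel^2}{1-r^2}+\frac{v_\perp^2}{1-r^2\beta^2}.
\]
Choose two sources with
\[
J^\beta=2+\frac{1/5}{1-\frac{19}{20}\beta^2},\qquad J'^\beta=\frac2{1-\frac12\beta^2}.
\]
The first has more SLD information ($2.2$ against $2$) and more RLD information ($6$ against $4$). At $\beta^2=4/5$, however, the values are $17/6$ and $10/3$.

By Theorem \ref{thm-blackwell}, there is a binary test in which the second source is strictly better. This persists if the first source is given $Rn$ copies against $n$, for any $R<20/17$. The obstruction can be read off at $V=1/3$, where $\kappa(V)=\sqrt{19}/4\approx1.09$ and $\kappa'(V)=\sqrt{3/2}\approx1.22$. Thus the SLD and RLD informations together do not suffice to rank even one-parameter qubit sources.

\subsection{Phase estimation with an unknown amplitude}

Consider the phase $t$ of $\cos\theta\,|0\>+e^{it}\sin\theta\,|1\>$, with $0<\theta<\pi/2$. Equation \eqref{Jbeta} gives
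\[
Z_\beta=\frac{1-\beta^2}{\sin^22\theta}\quad\text{if $\theta$ is known},\qquad Z^{\rm N}_\beta=\frac1{\sin^22\theta}\quad\text{if $\theta$ is a nuisance parameter}.
\]
The two agree at $\beta=0$. So ignorance of $\theta$ costs nothing in MSE, as in the multiphase example of \cite{YCH}.

The sets of limiting distributions are nevertheless different. When $\theta$ is a nuisance parameter, Theorem \ref{thm-nuisance} shows that every covariant limiting distribution contains normal noise of the full SLD variance, as in classical statistics. When $\theta$ is known, $Z_1=0$, and by Theorem \ref{thm-positive} no nondegenerate normal law is a factor of all of them. Moreover, $Z^{\rm N}_\beta/Z_\beta$ diverges as $\beta\to1$. So no fixed multiple of the sample size allows procedures insensitive to $\theta$ to reproduce all the limiting families available when $\theta$ is known.

\section{Conclusion}\label{sec-concl}

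For regular finite dimensional models, we found the exact quantum form of the H\'ajek--Le Cam representation of limiting distributions. The Markov kernel becomes a signed kernel, and its largest norm is determined by the $\beta$-information. For one parameter this gives each $J^\beta$ a meaning in terms of measurement statistics alone, and it restores Blackwell's theorem in the limit of many copies. Table \ref{table} compares the results with earlier work.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{2.7cm}|p{6cm}|p{5.6cm}|}
\hline
\textbf{Topic}&\textbf{This work (regular models)}&\textbf{Earlier results}\\\hline
Limiting distributions&Signed kernel with the exact norm; all normal factors common to covariant limits&Second moments and some tails \cite{YCH}; representation by Gaussian POVMs \cite{YCH,FY}\\\hline
Tests versus channels&Asymptotically equivalent for one parameter and for real models&Equivalent for qubit pairs \cite{AU}; inequivalent for single copies in general \cite{matsumoto-example}\\\hline
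Meaning of $J^\beta$&Complete invariant of the limiting distributions, up to conjugation&MSE bounds \cite{yamagata,YT2}; conversion by channels \cite{YT1}\\\hline
\end{tabular}
\caption{Relation to earlier results.}\label{table}
\end{table}

Two questions are not settled here. For multiparameter models that are not real, we do not know whether (a) alone, without pooling, forces (c) for $\cM$ or for $\overline{\cM}$. We also do not know the best constant in Theorem \ref{thm-conv} within the covariant class.

\appendix

\section{Proof of Lemma \ref{lem-channel}}\label{app-channel}

Put $\Gamma_\pm=K\pm i\Omega$ and $\Gamma'_\pm=K'\pm i\Omega'$. By continuity, $Z_\beta\le Z'_\beta$ on $[-1,1]$.

\noindent\textbf{Step 1:} We find a real matrix $S$ with
\begin{equation}\label{Smatrix}
T^TS=T'^T,\qquad S^\dag\Gamma_\pm S\le\Gamma'_\pm .
\end{equation}
Consider the pairs of Hermitian matrices $(H_+,H_-)$ such that $H_\pm\ge S^\dag\Gamma_\pm S$ for some complex $S$ with $T^TS=T'^T$. They form a nonempty convex set. It is closed because $\Gamma_++\Gamma_->0$. If $(\Gamma'_+,\Gamma'_-)$ is not in this set, strict separation gives $\Lambda_\pm\ge0$ with
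\begin{equation}\label{separation}
\sum_\pm\tr\Lambda_\pm\Gamma'_\pm<\inf_S\sum_\pm\tr\Lambda_\pm S^\dag\Gamma_\pm S .
\end{equation}
Diagonalizing $\Lambda_+$ relative to $\Lambda_++\Lambda_-$, write $\Lambda_\pm=\sum_l\frac{1\pm\beta_l}2\,y_ly_l^\dag$, where the $y_l$ are linearly independent and $\beta_l\in[-1,1]$. Put $u_l=T'^Ty_l$. The vectors $Sy_l$ can be chosen independently of one another, subject only to $T^TSy_l=u_l$. By \eqref{var}, the right hand side of \eqref{separation} equals $\sum_lu_l^\dag Z_{\beta_l}u_l$. The left hand side is
\[
\sum_ly_l^\dag(K'+i\beta_l\Omega')y_l\ \ge\ \sum_lu_l^\dag Z'_{\beta_l}u_l .
\]
This contradicts the hypothesis. So \eqref{Smatrix} has a complex solution $S$. Then $\bar S$ is a solution too, and by convexity so is $\Re S$.

\noindent\textbf{Step 2:} Put $Y=K'-S^TKS$. By \eqref{Smatrix}, $Y+i(\Omega'-S^T\Omega S)\ge0$. Hence an auxiliary Weyl system $W''$ with form $\Omega'-S^T\Omega S$ has a Gaussian state of covariance $Y$. The operators $W(Sx)\otimes W''(x)$ obey the Weyl relations of $\cG'$. Averaging over the auxiliary state gives the standard quasi-free ucp map \cite{DVV}
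\[
\Phi(W'(x))=e^{-x^TYx/2}\,W(Sx).
\]
It pulls back the faithful Gaussian state of covariance $2K$ to the normal state of covariance $K'+S^TKS$. The positive functionals dominated by multiples of a faithful normal state are dense among the positive normal functionals. So $\Phi$ pulls back every normal functional to a normal one, and it extends normally to $\fA'$. The two identities in the lemma follow from $S^TT=T'$ by evaluation on Weyl operators. \qed

\section{Proof of Lemma \ref{lem-lan}}\label{app-lan}

\noindent\textbf{Step 1: Construction of $U_n$.} Identify the part of $\cF$ with at most $n$ particles with the symmetric subspace of $\mathcal P^{\otimes n}$, by filling the empty slots with $\xi$. Call the resulting partial isometry $U_n^0$. For $v\in\cK$, the $m$-particle component of $(\xi+v/\sqrt n)^{\otimes n}$ is that of $e(v)$ multiplied by $[n!/((n-m)!\,n^m)]^{1/2}$. By dominated convergence,
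\begin{equation}\label{expvec}
\big\|(\xi+v_n/\sqrt n)^{\otimes n}-U_n^0e(v)\big\|\to0\qquad\text{whenever }v_n\to v\text{ in }\cK .
\end{equation}
Choose unitaries $O_n\to I$ on $\mathcal P$ with $O_n\xi=\xi_{s_n}$, and set $U_n=O_n^{\otimes n}U_n^0$. Since $\xi_t$ is $C^1$, the vector $O_n^\dag\xi_{s_n+t/\sqrt n}$ is proportional to $\xi+v_n/\sqrt n$ for some $v_n\in\cK$ with $v_n\to v_t$. Thus $U_n|v_t\>$ is, up to a vanishing error, a purification of $\rho_{n,t}$. This proves the first claim in (i).

\noindent\textbf{Step 2: Central limit theorem.} Let $H_n\to H$ be Hermitian operators on $\mathcal P$ with $\<\xi_{s_n},H_n\xi_{s_n}\>=0$. We claim that
\begin{equation}\label{clt}
\big(e^{iH_n/\sqrt n}\big)^{\otimes n}U_n-U_nD(iH\xi)\to0\quad\text{strongly}.
\end{equation}
Conjugating by $O_n$, we may take $\xi_{s_n}=\xi$. Then
\[
e^{iH_n/\sqrt n}\Big(\xi+\frac v{\sqrt n}\Big)=a_n\Big(\xi+\frac{v_n}{\sqrt n}\Big),\qquad a_n=1+\frac{i\<\xi,Hv\>-\frac12\|H\xi\|^2+o(1)}n,
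\]
with $v_n\in\cK$ and $v_n\to v+iH\xi$. By \eqref{expvec}, the claim holds on exponential vectors. It extends to all of $\cF$ by density and boundedness.

\noindent\textbf{Step 3: Proof of (i).} Let $i\xi Y\in\cS^\perp$. Take $H_n$ to be right multiplication by $Y$, minus its expectation in $\xi_{s_n}$. The unitary on the left of \eqref{clt} then commutes with $A_n$. Applying \eqref{clt} to $\pm H_n$ shows that $[\tilde A_n,D(i\xi Y)]\to0$ weakly. So every weak limit point commutes with $\fA(\cS^\perp)$, and it lies in $\fA$ by \eqref{factor}.

\noindent\textbf{Step 4: Proof of (ii).} Let $e_{ij}$ be the matrix units. Taking the square root of the Choi matrix, write $\Phi(e_{ij})=\sum_lB_{li}^\dag B_{lj}$, with finitely many $B_{li}\in\fA$ and $\sum_{l,i}B_{li}^\dag B_{li}=I$. Fix $0<\epsilon<1$ and finitely many $t$. By Kaplansky's density theorem there are finite linear combinations $C_{li}$ of Weyl operators such that, with $\Sigma=\sum_{l,i}C_{li}^\dag C_{li}$,
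\begin{equation}\label{kaplansky}
\big\|(\Sigma-I)|v_t\>\big\|<\epsilon,\qquad\Big|G_t\Big(\sum_lC_{li}^\dag C_{lj}-\Phi(e_{ij})\Big)\Big|<\epsilon .
\end{equation}
In each $C_{li}$, replace $W(x)$ by $(e^{i(X-\Tr\rho_{s_n}X)/\sqrt n})^{\otimes n}$, where $X=\sum_ax_aX_a$. This gives uniformly bounded operators $C^n_{li}$ on $(\C^d)^{\otimes n}$. Put $\Sigma_n=\sum_{l,i}C^{n\dag}_{li}C^n_{li}$. Relation \eqref{clt} passes to sums and products. So for large $n$ the bounds \eqref{kaplansky} hold with $C^n_{li}$ and $\Sigma_n$ evaluated on a purification $\psi$ of $\rho_{n,t}$.

It remains to normalize. Let $f(x)=\min(1,x^{-1/2})$ and $F_{li}=C^n_{li}f(\Sigma_n)$. Then $\sum_{l,i}F_{li}^\dag F_{li}=\min(\Sigma_n,I)$, and
\[
\sum_{l,i}\big\|(F_{li}-C^n_{li})\psi\big\|^2=\big\<\psi,(\sqrt{\Sigma_n}-I)_+^2\,\psi\big\>\le\|(\Sigma_n-I)\psi\|^2<\epsilon^2 .
\]
The defect $I-\min(\Sigma_n,I)$ is positive and has expectation less than $\epsilon$. Hence
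\[
\Phi_n(e_{ij})=\sum_lF_{li}^\dag F_{lj}+\delta_{i1}\delta_{j1}\big(I-\min(\Sigma_n,I)\big)
\]
defines a ucp map whose asymptotic error is $O(\epsilon)$ on the chosen set of $t$. Diagonalizing completes the proof. \qed

\end{document}
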